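\documentclass[runningheads]{llncs}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\floatname{algorithm}{Mechanism}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\px}{\widetilde{\mathbf{x}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SC}{\mathit{SC}}

\title{Profile-by-Profile Optimal Dictator Mechanisms\newline for the Two-Facility Game on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Profile-by-Profile Optimal Dictator Mechanisms}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic strategy-proof mechanisms without money that place two facilities on a line for $n\ge5$ agents. If such a mechanism has a bounded approximation ratio for social cost, then it either uses the two extreme locations or has a dictator. Lu, Luo and Zhang showed that the dictator family is very rich. We ask whether it has best members once a bound $\rho$ on the ratio is fixed.

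It does. The family is nonempty exactly when $\rho\ge n-1$. For each such $\rho$ and each dictator, we give one mechanism of ratio $\rho$ under which, at every profile, every agent on the right of the dictator pays no more than under any mechanism with that dictator and ratio at most $\rho$. Together with their mirror images, these form a list of $2n$ mechanisms. At every profile, every mechanism of ratio at most $\rho$ is weakly Pareto dominated by a member of the list.

As a consequence, we obtain an instance-optimal deterministic mechanism with prediction for every feasible robustness $\rho$. The best consistency is $n-2$ for $n-2\le\rho<n-1$, and it is within an additive $1$ of $\max\{\frac n4,\frac{n}{2(\rho-n+2)}\}$ for $\rho\ge n-1$. In particular, robustness $n$ allows consistency $1+\frac n4$, whereas the best previous consistency was $1+\frac n2$. Mechanisms that read only the dictator's report and the two extreme reports need robustness $2n-O(1)$ to do as well.
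\end{abstract}

\section{Introduction}

In the two-facility game, $n$ agents report points on a line and a planner builds two facilities. Each agent pays her distance to the nearer one. The planner wants the sum of these costs, the social cost, to be small, and she cannot use money to discourage lying. She therefore needs a strategy-proof mechanism, and she measures it by its approximation ratio, the worst ratio between its social cost and the optimum. Throughout the paper, mechanisms are deterministic and $n\ge5$. A strategy-proof mechanism of ratio at most $\rho$ is called \emph{$\rho$-nice}, and it is \emph{nice} if it is $\rho$-nice for some finite $\rho$.

\subsection{Best members of the dictator family}

Fotakis and Tzamos \cite{FT} proved that a nice mechanism is either the leftmost-rightmost mechanism or has a dictator, an agent who always receives a facility. Lu, Luo and Zhang \cite{LLZ} examined the second case. They proved that the other facility never lies strictly between the extreme agents, unless it coincides with the dictator. They also showed that this leaves much freedom. As the dictator moves through the unit interval spanned by the other agents, the second facility jumps from one side to the other at a \emph{switching point}. This point can be placed anywhere, there can be many such points, and they can depend on which side of the dictator each agent is on.

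It is not clear what this freedom is good for. The earlier line mechanism of \cite{LSWZ} switches at $\frac12$ and has ratio $n-1$, and none of the ratios proved in \cite{LLZ} is smaller. Moving the switching point to $s>\frac12$ multiplies their guarantee by at least $\frac{s}{1-s}$. Yet a mechanism with a worse ratio may be much better on particular profiles. This leads to the following question.

\begin{quote}
Fix a ratio $\rho$ and a dictator. How well can the agents on one side of the dictator be served at a given profile? Can a single $\rho$-nice mechanism serve them that well at all profiles?
\end{quote}

We answer both parts exactly. A dictator forces $\rho\ge n-1$, so write $\rho=n-1+\delta$. Put the dictator at $0$, let $B>0$ be the rightmost location, and let $a_1\ge a_2\ge\cdots$ be the distances of the agents on the left. Theorem~\ref{thm:bound} shows that a second facility on the right can be no closer to the dictator than
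\[
\max\Big\{B,\ \max_k\frac{2k}{k+\delta}\,a_k\Big\}.
\]
We then construct one $\rho$-nice mechanism that uses exactly this location whenever it helps some agent. It is therefore the best one for all agents on the right at all profiles. Varying the dictator and the side gives $2n$ mechanisms, and at each profile every $\rho$-nice mechanism is weakly Pareto dominated by one of them. For $\delta>0$, no shorter list of nice mechanisms has this property (Theorem~\ref{thm:opt}).

The switching point of our mechanism depends on the size of the group that loses the facility. Against $k$ agents at the left endpoint, with everyone else at the right endpoint, it is $\frac{k+\delta}{2k+\delta}$. With $\delta=1$, for example, it moves to $\frac23$ against a lone agent, while the ratio rises only from $n-1$ to $n$.

\subsection{Mechanism design with prediction}

Suppose now that the planner has a prediction of the profile. The consistency of a mechanism is its ratio when the prediction is correct, and its robustness is its ratio under arbitrary predictions. Xu and Lu \cite{XL} obtained consistency $1+\frac n2$ by using the prediction to choose the dictator of the line mechanism. They proved robustness $2n-1$, which improves to $n-1$ by \cite{FT,LLZ}. On the negative side, \cite{LLZ} showed that bounded robustness forces consistency about $\frac n4$ or more. These results leave a factor of two open, and they do not say how consistency depends on robustness.

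For $\rho\ge n-1$, our list gives an optimal rule: run the member that is cheapest on the prediction. For every correct prediction, no $\rho$-robust mechanism has a smaller social cost. Let $C_n(\rho)$ be the best consistency at robustness $\rho$, and let
\[
\kappa_n=1+\frac{\lfloor (n-4)^2/4\rfloor}{n-4},
\]
which is $\frac n4$ for even $n$ and $\frac n4-\frac1{4(n-4)}$ for odd $n$. We prove the following.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l@{\qquad}l}
\hline
Robustness & Best consistency $C_n(\rho)$\\
\hline
$n-2\le\rho<n-1$ & exactly $n-2$\\
$\rho\ge n-1$ & within $1$ of $\max\{\frac n4,\frac n{2(\rho-n+2)}\}$\\
$n-1+\frac1{n-2}\le\rho\le n$, for odd $n\ge9$ & exactly $\frac{\rho+1}{2(\rho-n+2)}$\\
$\rho\ge n+\frac{10}{n-5}$, for $n\ge6$ & exactly $\kappa_n$\\
\hline
\end{tabular}
\end{center}

Thus robustness $n-2$, $n-1$ and $n$ allow consistency about $n$, $\frac n2$ and $\frac n4$, respectively, and almost nothing is gained after that. The reports of the interior agents are essential here. A mechanism that reads only the dictator and the two extremes needs robustness at least $2n-15$ to reach consistency $1+\frac n4$ (Theorem~\ref{thm:three}).

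\subsection{Related works}

Procaccia and Tennenholtz \cite{PT} started the study of approximation in facility games and showed that the leftmost-rightmost mechanism has ratio $n-2$. Lu et al.\ \cite{LSWZ} proved a linear lower bound, and Fotakis and Tzamos \cite{FT} raised it to $n-2$. Constant ratios are possible outside our model. With randomization, \cite{LSWZ} achieved $4$, and Ma and Peng \cite{MP} achieved $11/3$ on the line and in other Ptolemaic spaces. Fullerton et al.\ \cite{FHP} relaxed strategy-proofness and allowed the facilities to lie in the plane.

Facility games with prediction were introduced by Agrawal et al.\ \cite{ABGOT} and Xu and Lu \cite{XL}. For two facilities, Barak et al.\ \cite{BGT} gave a randomized mechanism for predictions that are mostly correct, and Walsh \cite{W} considered egalitarian objectives.

The closest work is \cite{LLZ}. We use its theorem on the second facility, adapt its lower-bound profile, and follow its method of bounding costs by the lengths of the two optimal clusters. The idea of a switching point that depends on all agents also comes from there, although only their sides are used in that paper. Our mechanism combines the distance doubling of the line mechanism \cite{LSWZ} with a rule from cost sharing, which serves the largest group able to split a cost equally \cite{M,MS}.

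\section{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge5$. A mechanism $f$ maps each profile $\x\in\mathbb{R}^n$ to a pair $\{l_1,l_2\}$ of points, possibly equal. Agent $i$ \emph{pays} $\min\{|x_i-l_1|,|x_i-l_2|\}$. The sum of these costs is $\SC(f,\x)$, and its minimum over all pairs is $\OPT(\x)$. One pair \emph{dominates} another at $\x$ if no agent pays more under the first than under the second.

\begin{definition}
A mechanism is strategy-proof if no agent can strictly lower her cost by changing her own report. It is group strategy-proof if no nonempty set of agents can strictly lower the costs of all its members by changing their reports. It is $\rho$-nice if it is strategy-proof and $\SC(f,\x)\le\rho\,\OPT(\x)$ for all $\x$.
\end{definition}

The mechanisms that we construct are scale-free, that is, they commute with translations and positive scalings. We do not assume this of the mechanisms with which they are compared.

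The \emph{leftmost-rightmost mechanism} outputs $\{\min\x,\max\x\}$. Agent $t$ is a \emph{dictator} of $f$ if $x_t\in f(\x)$ for all $\x$. In that case we write $f(\x)=\{x_t,g(\x)\}$ and call $g(\x)$ the \emph{second facility}. We often put the origin at $x_t$. An agent at $b>0$ then pays less than $b$ if and only if $g(\x)\in(0,2b)$, and symmetrically on the left.

Given $t$ and $\x$, let $a_1\ge\dots\ge a_{n-1}$ be the numbers $\max\{x_t-x_i,0\}$, $i\ne t$, in sorted order. For a parameter $\delta\ge0$, define
\begin{equation}\label{eq:def}
A=x_t-\min\x=a_1,\qquad B=\max\x-x_t,\qquad \lambda_k=1+\frac\delta k,\qquad \tau=\max_{1\le k\le n-1}\frac{a_k}{\lambda_k}.
\end{equation}
Note that $\lambda_1\ge\lambda_2\ge\dots\ge1$, so $\tau\le A$.

If $\x$ has at least two distinct locations, then some optimal pair consists of two agent locations $u<v$, since a facility can be moved to a median of the agents it serves. Let $\alpha$ be the set of agents with $x_i\le\frac{u+v}2$, and let $\beta=N\setminus\alpha$. Both are nonempty. Let $I_\alpha$ and $I_\beta$ be the smallest intervals containing them, and put
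\[
\omega_\alpha=\sum_{i\in\alpha}|x_i-u|,\qquad \omega_\beta=\sum_{i\in\beta}|x_i-v|,\qquad \omega=\omega_\alpha+\omega_\beta=\OPT(\x).
\]
The triangle inequality gives $|I_\alpha|\le\omega_\alpha$ and $|I_\beta|\le\omega_\beta$.

\section{Location of the Second Facility under a Given Ratio}

We first show how the approximation ratio keeps the second facility away from the dictator. Section~\ref{sec:mech} shows that the bound is exact.

\begin{theorem}\label{thm:bound}
If $f$ is a $\rho$-nice mechanism for $n\ge5$ agents with dictator $t$, then $\rho\ge n-1$. Moreover, let $\delta=\rho-n+1$. Every profile $\x$ with $B>0$ and $g(\x)>x_t$ satisfies
\[
g(\x)\ge x_t+\max\{B,2\tau\}.
\]
\end{theorem}

Reflecting the line gives the corresponding statement for the left side. The proof uses four lemmas, of which the first three are known.

\begin{lemma}[\cite{LSWZ}]\label{lem:move}
Let $f$ be strategy-proof.
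\begin{enumerate}
\item[(a)] Agents who share a location cannot lower their cost by misreporting jointly.
\item[(b)] If $y\in f(\x)$ and one agent moves to $y$, then a facility remains at $y$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Theorems 3.1 and 3.2 of \cite{FT}]\label{lem:ft}
A nice mechanism for $n\ge5$ agents is the leftmost-rightmost mechanism or has a unique dictator. For a nice mechanism with three agents, all profiles with three distinct locations and an output other than $\{\min\x,\max\x\}$ have the same middle agent.
\end{lemma}

\begin{lemma}[Proof of Theorem 1 in \cite{LLZ}]\label{lem:out}
If a nice mechanism for $n\ge5$ agents has dictator $t$, then for every $\x$, either $g(\x)=x_t$ or $g(\x)\notin(\min\x,\max\x)$.
\end{lemma}

\begin{proof}
We recall the argument to make clear that it does not need scale-freeness. Suppose, by symmetry, that $x_t<g(\x)<x_r$ for some agent $r$. Move all agents of $N\setminus\{t,r\}$ to $g(\x)$. By Lemma~\ref{lem:move}(b), the output does not change. Now treat these agents as a single agent. The resulting three-agent mechanism has a bounded ratio and is strategy-proof by Lemma~\ref{lem:move}(a). At the present profile it puts a facility on the merged agent, who is in the middle. It also puts a facility on $t$ when $t$ is in the middle. This contradicts Lemma~\ref{lem:ft}.\qed
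\end{proof}

For the fourth lemma, split $N\setminus\{t\}$ into nonempty sets $S$ and $W$ of sizes $k$ and $w$, and fix $a>0$. For $b>0$, let $\z(b)$ be the profile with $S$ at $-a$, the dictator at $0$ and $W$ at $b$. The origin may be any point of the line. Define
\[
T=\inf\{g(\z(b)):\ b>0,\ g(\z(b))>0\}.
\]

\begin{lemma}\label{lem:T}
If $f$ is $\rho$-nice with dictator $t$, then $0<T<\infty$ and
\[
ka+w\,\frac T2\le\rho\min\Big\{a,\frac T2\Big\}.
\]
\end{lemma}

\begin{proof}
The pair $\{-a,b\}$ shows that $\OPT(\z(b))\le\min\{a,b\}$. When $b>\rho a$, the agents of $W$ must therefore pay less than $b$, so $g(\z(b))>0$. Hence $T$ is finite.

Take any $b>T/2$. There is a $b'$ with $0<g(\z(b'))<2b$, so the agents of $W$ would pay less than $b$ by reporting $b'$. By Lemma~\ref{lem:move}(a), they pay less than $b$ at $\z(b)$. Thus they use the second facility, which is positive and so is at least $T$. The agents of $S$ pay $a$ each. It follows that
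\[
ka+w(T-b)\le\rho\min\{a,b\}.
\]
Letting $b$ decrease to $T/2$ gives the inequality of the lemma. Since $ka>0$, it also excludes $T=0$.\qed
\end{proof}

We can now prove Theorem~\ref{thm:bound}.

\begin{proof}
The left side of the inequality in Lemma~\ref{lem:T} is at least $(n-1)\min\{a,T/2\}$. Hence $\rho\ge n-1$.

Let $x_t=0$, $B>0$ and $y=g(\x)>0$. Lemma~\ref{lem:out} gives $y\ge B$. Fix $k$ with $a_k>0$ and put $a=a_k$. It remains to prove
\begin{equation}\label{eq:goal}
ka\le(k+\delta)\,\frac y2.
\end{equation}
Let $S$ consist of $k$ leftmost agents, and let $W$ consist of the other agents except $t$. The set $W$ is nonempty because $B>0$. Define $\z(b)$ and $T$ as above, and note that $\rho-w=k+\delta$.

\medskip\noindent\emph{Claim. For every $b>y/2$, each agent of $S$ pays $a$ at $\z(b)$.}

\smallskip
Let $\x(b)$ be obtained from $\x$ by moving all of $W$ to $b$. By Lemma~\ref{lem:move}(b), we have $g(\x(y))=y$. By Lemma~\ref{lem:move}(a), the agents of $W$ pay at most $|y-b|<b$ at $\x(b)$. Hence $g(\x(b))>0$.

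Suppose that the claim fails, so that $g(\z(b))\in(-2a,0)$. Let $a=d_0\le d_1\le\dots\le d_k$, where $d_1,\dots,d_k$ are the distances of the agents of $S$ from the dictator in $\x$. Starting at $\z(b)$, move these agents from $-a$ to $-d_1,\dots,-d_k$, one at a time and in this order. We show that after $j$ moves the second facility is in $(-2d_j,0)$. This holds for $j=0$. After move $j\ge1$, the agent at $-d_j$ could report $-a$ and obtain a facility in $(-2d_{j-1},0)\subseteq(-2d_j,0)$. She would then pay less than $d_j$. By strategy-proofness she pays less than $d_j$ when truthful, which completes the induction. The last profile is $\x(b)$, so $g(\x(b))<0$. This contradiction proves the claim.

\medskip
We finish by comparing $T$ with $y$.
\begin{itemize}
\item Case 1: $T\le y$. Lemma~\ref{lem:T} gives $ka\le(\rho-w)T/2$, which implies \eqref{eq:goal}.
\item Case 2: $T>y$. Take $b\in(y/2,T/2)$. At $\z(b)$, a positive second facility is at least $T>2b$, so each agent of $W$ pays $b$. By the claim, each agent of $S$ pays $a$. Thus $ka+wb\le\rho\,\OPT(\z(b))\le\rho b$. Letting $b$ decrease to $y/2$ gives \eqref{eq:goal}.\qed
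\end{itemize}
\end{proof}

Theorem~\ref{thm:bound} and Lemma~\ref{lem:ft} have the following consequence.

\begin{corollary}\label{cor:unique}
For $n\ge5$, the leftmost-rightmost mechanism is the only nice mechanism with ratio less than $n-1$.
\end{corollary}

\section{Lower Bounds for the Two-Facility Game with Prediction}\label{sec:pred}

A \emph{mechanism with prediction} assigns a deterministic strategy-proof mechanism $f_{\px}$ to each predicted profile $\px$. The agents cannot influence $\px$. The mechanism is \emph{$\rho$-robust} if every $f_{\px}$ is $\rho$-nice. It is \emph{$\gamma$-consistent} if $\SC(f_{\x},\x)\le\gamma\,\OPT(\x)$ for every $\x$. Let $C_n(\rho)$ be the infimum of the consistencies of $\rho$-robust mechanisms.

The leftmost-rightmost mechanism has ratio exactly $n-2$ \cite{PT,FT}. By Corollary~\ref{cor:unique}, robustness below $n-2$ is impossible, and $C_n(\rho)=n-2$ for $n-2\le\rho<n-1$. For larger $\rho$ we prove the following bound.

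\begin{theorem}\label{thm:lower}
Let $n\ge5$, $m=\lfloor\frac{n-1}2\rfloor$ and $\delta\ge0$. Then
\[
C_n(n-1+\delta)\ge\max\Big\{\kappa_n,\ \frac m{1+\delta}\Big\}.
\]
\end{theorem}

The first term comes from the profile of \cite{LLZ}, adjusted for the parity of $n$. The second comes from a profile with one outlier. For $h\ge1$, let $\x^h$ have one agent at $-h$, $m$ agents at $0$ and the other $n-1-m\ge m$ agents at $1$. The pair $\{0,1\}$ shows that $\OPT(\x^h)\le h$.

\begin{lemma}\label{lem:outlier}
If $f$ is nice and $\SC(f,\x^h)<m$, then $f$ has a dictator, she is located at $0$ in $\x^h$, and $0<g(\x^h)<2$.
\end{lemma}

\begin{proof}
Unless $f$ has a dictator located at $0$, Lemmas~\ref{lem:ft} and~\ref{lem:out} put both facilities outside $(-h,1)$. The $m$ agents at $0$ then pay at least $1$ each. If the dictator is at $0$ and $g(\x^h)\notin(0,2)$, then the agents at $1$ pay $1$ each.\qed
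\end{proof}

We now prove Theorem~\ref{thm:lower}.

\begin{proof}
For each of the two terms, we give a profile on which every $(n-1+\delta)$-nice mechanism has at least that ratio. Using this profile as the prediction then proves the bound.

Take $h=1+\delta$. For a dictator at $0$, the profile $\x^h$ has $\tau=1$. By Theorem~\ref{thm:bound}, a positive second facility is at least $2$. Lemma~\ref{lem:outlier} now shows that the social cost is at least $m$, so the ratio is at least $m/(1+\delta)$.

Since $\kappa_5=1$, for the other term we may assume $n\ge6$. Let $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$. The left group has $p-1$ agents at $0$ and one at $-(q-2)\varepsilon$. The right group has $q-1$ agents at $1$ and one at $1+(p-2)\varepsilon$. The optimum is at most $(n-4)\varepsilon$. For small $\varepsilon$, the bound on the ratio forces one facility near each group, serving that group. By Lemmas~\ref{lem:ft} and~\ref{lem:out}, one of the two lies outside $(\min\x,\max\x)$. If it is the right one, then the right group pays at least $(q-1)(p-2)\varepsilon$ and the left group pays at least $(q-2)\varepsilon$. The sum is
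\[
\big((p-2)(q-2)+n-4\big)\varepsilon=\kappa_n(n-4)\varepsilon.
\]
If it is the left one, exchanging $p$ and $q$ gives the same sum.\qed
\end{proof}

Call a mechanism with prediction a \emph{three-point mechanism} if each $f_{\px}$ either is the leftmost-rightmost mechanism, or has a dictator $t$ and an output determined by $x_t$, $\min\x$ and $\max\x$. The dependence on $\px$ is unrestricted. This class contains the mechanism of \cite{XL}. It also contains every rule that uses the prediction to set the dictator and the parameters of Mechanism~2 of \cite{LLZ}.

\begin{theorem}\label{thm:three}
Let $n\ge5$ and $\rho\ge n-1$. A $\rho$-robust three-point mechanism has consistency at least $\lfloor\frac{n-1}2\rfloor\frac{n-2}{\rho-1}$. In particular, consistency $1+\frac n4$ requires $\rho\ge2n-15$.
\end{theorem}

\begin{proof}
Let $\delta=\rho-n+1$ and $h=\lambda_{n-2}=\frac{\rho-1}{n-2}$, and use the prediction $\x^h$. Suppose that the selected mechanism has a dictator located at $0$. Its output on $\x^h$ equals its output on the profile with $n-2$ agents at $-h$, the dictator at $0$ and one agent at $1$. That profile has $\tau=1$, so a positive second facility is at least $2$ by Theorem~\ref{thm:bound}. By Lemma~\ref{lem:outlier}, the ratio on $\x^h$ is at least $m/h$ in every case. Finally, $m/h\le1+\frac n4$ and $m\ge\frac{n-2}2$ give $\rho-1\ge\frac{2(n-2)^2}{n+4}\ge2n-16$.\qed
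\end{proof}

\section{Optimal Strategy-Proof Mechanisms}\label{sec:mech}

We now match the bounds of the last two sections. We define the mechanism, compare it with all other mechanisms of the same ratio, and then add the prediction.

\subsection{Switching Points Determined by Equal Sharing}

Mechanism~\ref{mech:R}, denoted by $R_{t,\delta}$, uses the location in Theorem~\ref{thm:bound} whenever $\tau\le B$. Otherwise it serves the left side. Its mirror image, with left and right exchanged, is denoted by $L_{t,\delta}$.

\begin{algorithm}[h]
\caption{$R_{t,\delta}$}
\label{mech:R}
\begin{algorithmic}[1]
\REQUIRE A reported profile $\x$, a dictator $t$ and a parameter $\delta\ge0$
\ENSURE Two facility locations
\STATE Set $l_1\gets x_t$, and compute $a_1,\dots,a_{n-1}$, $A$, $B$ and $\tau$ as in \eqref{eq:def}.
\IF{$\tau\le B$}
\STATE Set $l_2\gets x_t+\max\{B,2\tau\}$.
\ELSE
\STATE Let $k$ be the largest index with $a_k>\lambda_kB$.
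\STATE Set $l_2\gets x_t-\max\{A,2\lambda_kB\}$.
\ENDIF
\RETURN $l_1,\ l_2$
\end{algorithmic}
\end{algorithm}

The second branch can be read as cost sharing. A left agent at distance $a$ bids her lead $a-B$ over the right side, and the left side wins if it can cover a charge of $\delta B$. The inequality $a_k>\lambda_kB$ says that $k$ agents each bid more than the equal share $\delta B/k$. The largest such group determines the location. For $\delta=0$ we recover the line mechanism of \cite{LSWZ}.

\begin{theorem}\label{thm:sp}
Mechanism~\ref{mech:R} is group strategy-proof.
\end{theorem}

\begin{proof}
Suppose that a nonempty set $G$ changes the profile from $\x$ to $\x'$ and that all its members gain. The dictator pays nothing, so $t\notin G$, and we take $x_t=x'_t=0$. Primes denote quantities computed at $\x'$. Let $y'$ be the second facility there. Every member of $G$ is strictly closer to $y'$ than to $0$. Hence $y'\ne0$, all members are on the same side as $y'$, and
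\begin{equation}\label{eq:half}
|x_i|>|y'|/2\qquad\text{for all } i\in G.
\end{equation}
Let $E$ be the largest true distance from the dictator on that side. We claim that the truthful second facility is on the same side, at distance $\max\{E,P\}$ from the dictator, for some $P\le|y'|$.

\begin{itemize}
\item Case 1: $y'>0$, so that $y'=\max\{B',2\tau'\}$. The members of $G$ are on the right, so their misreports cannot decrease any $a_j$. Thus $\tau\le\tau'\le y'/2$. By \eqref{eq:half}, we have $y'/2<B$. The first branch is therefore used at $\x$, and the claim holds with $P=2\tau$.

\item Case 2: $y'<0$, so that $|y'|=\max\{A',2\lambda_{k'}B'\}$. The members of $G$ are on the left, so $B\le B'$. At least $k'$ agents report a location below $-\lambda_{k'}B'$. Their true locations are also below this point: agents outside $G$ are truthful, and agents in $G$ satisfy \eqref{eq:half}. Hence $a_{k'}>\lambda_{k'}B'\ge\lambda_{k'}B$. The second branch is therefore used at $\x$, with an index $k\ge k'$. The claim holds with $P=2\lambda_kB\le2\lambda_{k'}B'$.
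\end{itemize}

If $E\le|y'|$, then the truthful second facility lies between each member of $G$ and $y'$, so no member gains. Suppose instead that $E>|y'|$. No report in $\x'$ lies beyond $y'$, so an agent at distance $E$ on that side has misreported and belongs to $G$. But $\max\{E,P\}=E$, so she pays nothing at $\x$ and cannot gain. Both possibilities contradict the choice of $G$.\qed
\end{proof}

\begin{theorem}\label{thm:ratio}
The approximation ratio of Mechanism~\ref{mech:R} is exactly $n-1+\delta$.
\end{theorem}

\begin{proof}
Let $x_t=0$. If all agents are at $0$, the social cost is zero. Otherwise take the optimal clusters $\alpha$ and $\beta$, and recall that $|I_\alpha|+|I_\beta|\le\omega=\OPT(\x)$. The dictator pays nothing, and every other agent in her cluster pays at most $\omega$. We bound the cost of the other cluster.

\begin{itemize}
\item Case 1: $t\in\alpha$. Then $\tau\le A\le|I_\alpha|\le\omega$. If $\tau>B$, each agent of $\beta$ pays at most $B<\tau$. If $\tau\le B$ and $l_2=B$, she pays at most $|I_\beta|$. If $\tau\le B$ and $l_2=2\tau$, she lies between the two facilities and pays at most $\tau$. The social cost is therefore at most $(n-1)\omega$.

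\item Case 2: $t\in\beta$. Then $B\le|I_\beta|$. Let $p=|\alpha|$. The agents of $\alpha$ are at distances $a_1,\dots,a_p$ from the dictator, and $|I_\alpha|=a_1-a_p$. We show that each pays at most $|I_\alpha|+\lambda_pB$.

If $a_p\le\lambda_pB$, this follows by using the dictator's facility. Otherwise the second branch is used, with $k\ge p$. If $l_2=-A$, each agent of $\alpha$ pays at most $|I_\alpha|$. If $l_2=-2\lambda_kB$, she lies between the two facilities and pays at most $\lambda_kB\le\lambda_pB$.

The total cost of $\alpha$ is thus at most $p(|I_\alpha|+B)+\delta B\le(p+\delta)\omega$. The social cost is at most $(n-1+\delta)\omega$.
\end{itemize}

For tightness, put one agent at $-(1+\delta)$, the dictator at $0$ and $n-2$ agents at $1$. Then $\tau=B=1$, so $l_2=2$. The social cost is $n-1+\delta$, while the pair $\{-(1+\delta),1\}$ has social cost $1$.\qed
\end{proof}

\subsection{Optimality at Every Profile}

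Let $\mathcal F_\delta=\{R_{t,\delta},L_{t,\delta}:t\in N\}$. By Theorems~\ref{thm:sp} and~\ref{thm:ratio}, all its members are $(n-1+\delta)$-nice.

\begin{theorem}\label{thm:opt}
Let $n\ge5$, $\delta\ge0$ and $\rho=n-1+\delta$.
\begin{enumerate}
\item[(a)] Let $f$ be $\rho$-nice with dictator $t$. At every profile, each agent on the right of $t$ pays no more under $R_{t,\delta}$ than under $f$. The same holds for the agents on the left and $L_{t,\delta}$.
\item[(b)] For every $\rho$-nice $f$ and every profile $\x$, there is an $M\in\mathcal F_\delta$ such that $M(\x)$ dominates $f(\x)$ at $\x$.
\item[(c)] If $\delta>0$, every family of nice mechanisms with the property in (b) has at least $2n$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $x_t=0<x_i$. Agent $i$ pays at most $x_i$ under $R_{t,\delta}$, so we may assume that she pays less than $x_i$ under $f$. Then $0<g(\x)<2x_i\le2B$. Theorem~\ref{thm:bound} gives $g(\x)\ge\max\{B,2\tau\}$, and in particular $\tau<B$. So the second facility of $R_{t,\delta}$ is $\max\{B,2\tau\}$, which lies between $x_i$ and $g(\x)$. The left side is symmetric.

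(b) If $f$ is the leftmost-rightmost mechanism, let $t$ be a leftmost agent of $\x$. Then $\tau=0$ and $R_{t,\delta}(\x)=f(\x)$. Otherwise $f$ has a dictator $t$ by Lemma~\ref{lem:ft}. If $g(\x)\ge x_t$, then under $f$ every agent with $x_i\le x_t$ pays her full distance to the dictator. She pays no more under $R_{t,\delta}$, and (a) covers the other agents. If $g(\x)<x_t$, use $L_{t,\delta}$.

(c) Fix $t$. Put $t$ at $0$, one agent at $-1$ and the others at $1$. As $\delta>0$, every $\lambda_k$ exceeds $1$. So the second facility of $R_{t,\delta}$ is in $[1,2)$, and that of $L_{t,\delta}$ is in $(-2,-1]$. A pair that dominates the first outcome consists of $0$ and a positive point. A pair that dominates the second consists of $0$ and a negative point. By Lemmas~\ref{lem:ft} and~\ref{lem:out}, a nice mechanism with a facility at $0$ on this profile has dictator $t$. The family thus contains two different mechanisms with dictator $t$. This holds for each $t$, and the dictator of a nice mechanism is unique.\qed
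\end{proof}

For $\delta=0$, the mechanisms $R_{t,0}$ and $L_{t,0}$ differ only when $A=B$, and then the second facility helps nobody. Part (a) therefore shows that the line mechanism dominates, at every profile, each $(n-1)$-nice mechanism with the same dictator.

\subsection{Choosing the Dictator and the Side by Prediction}

Mechanism~\ref{mech:P} uses the prediction only to select one of the $2n$ mechanisms in $\mathcal F_\delta$.

\begin{algorithm}[h]
\caption{}
\label{mech:P}
\begin{algorithmic}[1]
\REQUIRE A prediction $\px$, a reported profile $\x$ and a parameter $\delta\ge0$
\ENSURE Two facility locations
\STATE Choose $M\in\mathcal F_\delta$ minimizing $\SC(M,\px)$, breaking ties in a fixed order.
\RETURN $M(\x)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pred}
Let $n\ge5$, $\delta\ge0$ and $\rho=n-1+\delta$. Mechanism~\ref{mech:P} is group strategy-proof and $\rho$-robust. For every correct prediction, its social cost is at most that of any $\rho$-robust mechanism with prediction. Its consistency is therefore $C_n(\rho)$, and
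\[
C_n(\rho)\le\max\Big\{\kappa_n,\ 1+\frac n{2(1+\delta)}\Big\}.
\]
\end{theorem}

\begin{proof}
The choice of $M$ does not depend on the reports, so the first statement follows from Theorems~\ref{thm:sp} and~\ref{thm:ratio}. The second follows by applying Theorem~\ref{thm:opt}(b) to the mechanism $f_{\x}$ at the profile $\x$.

For the bound, fix $\x$ with at least two distinct locations. Let $u<v$ be the optimal facilities, with clusters of sizes $p=|\alpha|$ and $q=|\beta|$, and put $D=v-u$. Let $R$ be the mechanism $R_{t,\delta}$ for an agent $t$ at $u$, and let $\tau$ be its threshold from \eqref{eq:def}. Let $L$ be $L_{t',\delta}$ for an agent $t'$ at $v$, and let $\tau'$ be its mirrored threshold. Put
\[
y=\max\{\max\x,\ u+2\tau\},\qquad y'=\min\{\min\x,\ v-2\tau'\}.
\]
The outcome $R(\x)$ dominates $\{u,y\}$. Indeed, the two pairs are equal in the first branch, and in the second branch every agent is closer to $u$ than to $y$. Likewise, $L(\x)$ dominates $\{y',v\}$. Write $\SC_R$ and $\SC_L$ for the social costs of $R$ and $L$ at $\x$. We bound the smaller of them.

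\begin{itemize}
\item Case 1: $y=\max\x$ and $y'=\min\x$. Send $\alpha$ to $u$ and $\beta$ to $y$. The rightmost agent pays nothing, and each other agent of $\beta$ pays at most $|I_\beta|\le\omega_\beta$. This and the symmetric argument give
\[
\SC_R\le\omega+(q-2)\omega_\beta,\qquad \SC_L\le\omega+(p-2)\omega_\alpha.
\]
If $p\le2$ or $q\le2$, one of these is at most $\omega$. Otherwise, averaging with weights $\frac{p-2}{n-4}$ and $\frac{q-2}{n-4}$ gives
\[
\min\{\SC_R,\SC_L\}\le\Big(1+\frac{(p-2)(q-2)}{n-4}\Big)\omega\le\kappa_n\omega.
\]

\item Case 2: $y>\max\x$ or $y'<\min\x$. By symmetry assume the former, so that $y-v=2\tau-D>0$. For $R$, send $\alpha$ to $u$ and $\beta$ to $y$. For $L$, send everyone to $v$. Then
\begin{equation}\label{eq:RL}
\SC_R\le\omega+q(2\tau-D),\qquad \SC_L\le\omega+pD.
\end{equation}
Averaging with weights $\frac pn$ and $\frac qn$ cancels $D$:
\begin{equation}\label{eq:avg}
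\min\{\SC_R,\SC_L\}\le\omega+\frac{2pq}n\,\tau\le\omega+\frac n2\,\tau.
\end{equation}
All agents on the left of $u$ are in $\alpha$, so $ka_k\le\omega_\alpha$ for each $k$. Hence
\begin{equation}\label{eq:tau}
\frac{a_k}{\lambda_k}=\frac{ka_k}{k+\delta}\le\frac{\omega_\alpha}{k+\delta}.
\end{equation}
Thus $\tau\le\omega/(1+\delta)$, and \eqref{eq:avg} gives the bound.\qed
\end{itemize}
\end{proof}

\begin{corollary}
For $n\ge5$ and $\rho\ge n-1$, the value $C_n(\rho)$ differs from $\max\{\frac n4,\frac n{2(\rho-n+2)}\}$ by at most $1$. For $n\ge6$, the best consistency under any bounded robustness is exactly $\kappa_n$. It is attained whenever $\rho\ge n+\frac{10}{n-5}$, and it is not attained when $\rho<n-\frac4n$.
\end{corollary}

\begin{proof}
We have $1+\delta=\rho-n+2$, $\frac{n-1}4\le\kappa_n\le\frac n4$ and $\lfloor\frac{n-1}2\rfloor\ge\frac n2-1$. The first statement now follows from Theorems~\ref{thm:lower} and~\ref{thm:pred}. If $\rho\ge n+\frac{10}{n-5}$, then $1+\delta\ge\frac{2n}{n-5}$ and $1+\frac n{2(1+\delta)}\le\frac{n-1}4$. The two theorems then give $C_n(\rho)=\kappa_n$. If $n-1\le\rho<n-\frac4n$, then $1+\delta<\frac{2(n-2)}n$, and Theorem~\ref{thm:lower} gives $C_n(\rho)>\frac n4$. For feasible $\rho<n-1$, the consistency is $n-2>\frac n4$.\qed
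\end{proof}

For odd $n\ge9$, Appendix~\ref{app:odd} removes the additive error in most of the range $n-1\le\rho\le n$.

\section{Conclusion}

For $n\ge5$, each ratio $\rho\ge n-1$ and each dictator, we have found a mechanism that is best for the right side and one that is best for the left side. Although the dictator family is large, these $2n$ mechanisms attain the best outcomes available to $\rho$-nice mechanisms at any single profile. They yield the optimal deterministic use of a predicted profile. They also show that switching points that depend on interior agents have a concrete benefit: they nearly halve the robustness needed for consistency $1+\frac n4$.

The member of the list that dominates a given mechanism may change from one profile to another. Our results therefore do not identify the $\rho$-nice mechanism of least expected cost when the planner has a distribution over profiles. We leave this question open, along with a closed form for $C_n(\rho)$ in the ranges where we have determined it only up to an additive constant.

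\appendix
\section{The Exact Consistency for an Odd Number of Agents}\label{app:odd}

\begin{theorem}
If $n\ge9$ is odd and $n-1+\frac1{n-2}\le\rho\le n$, then
\[
C_n(\rho)=\frac{\rho+1}{2(\rho-n+2)}.
\]
\end{theorem}

\begin{proof}
Write $n=2m+1$, $\delta=\rho-n+1$ and $\theta=\frac1{1+\delta}$. Then $m\ge4$ and $\theta\ge\frac12$. The claimed value is
\[
\Phi=\frac{n+\delta}{2(1+\delta)}=\frac12+\theta m.
\]

For the lower bound, put $h=m/\Phi$. The assumption $\delta\ge\frac1{n-2}$ is equivalent to $h\ge1$. Suppose that a $\rho$-nice mechanism has social cost less than $m$ on the profile $\x^h$ of Section~\ref{sec:pred}. By Lemma~\ref{lem:outlier}, its facilities are $0$ and some $y\in(0,2)$. Theorem~\ref{thm:bound} gives $y\ge\max\{1,2\theta h\}$. The social cost is then
\[
h+m(y-1)\ge h(1+2\theta m)-m=2h\Phi-m=m,
\]
a contradiction. So the ratio on $\x^h$ is at least $m/h=\Phi$.

For the upper bound, we keep the notation and cases from the proof of Theorem~\ref{thm:pred}. Case~1 gives ratio at most $\kappa_n\le\frac n4\le\Phi$. In Case~2, suppose first that the maximum defining $\tau$ is attained at some $k\ge2$. By \eqref{eq:avg} and \eqref{eq:tau}, the ratio is at most $1+\frac n{2(2+\delta)}$. This is enough, because
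\[
\Phi-1-\frac n{2(2+\delta)}=\frac{n-(2+\delta)^2}{2(1+\delta)(2+\delta)}\ge0.
\]

It remains to treat $\tau=\theta A$, where $A=u-\min\x$. Fix one leftmost agent, and let $r=\omega-A$ be the cost of all other agents in the optimal solution. By \eqref{eq:RL},
\[
\SC_R\le A+r+q(2\theta A-D).
\]
For $L$, send the chosen agent to $y'$ and everyone else to $v$. The mirror image of \eqref{eq:tau} gives $\tau'\le\theta\omega_\beta\le\theta r$. The chosen agent thus pays at most $\min\x-y'\le2\tau'\le2\theta r$, and
\[
\SC_L\le(1+2\theta)r+(p-1)D.
\]
Averaging with weights $\frac{p-1}{2m}$ and $\frac q{2m}$, which sum to $1$, cancels $D$ and gives
\[
\min\{\SC_R,\SC_L\}\le\frac{(p-1)(1+2\theta q)}{2m}\,A+(1+2\theta)\,r.
\]
Write $p-1=m+j$ and $q=m-j$ for an integer $j$. Since $2\theta\ge1$, we have $j\le2\theta j^2$, so
\[
(p-1)(1+2\theta q)=m+2\theta m^2+j-2\theta j^2\le2m\Phi.
\]
Also $1+2\theta\le\Phi$, because $\theta(m-2)\ge1$. Hence $\min\{\SC_R,\SC_L\}\le\Phi(A+r)=\Phi\,\OPT(\x)$.\qed
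\end{proof}

\end{document}
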